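# Regeneration without Replay: Buffer-Free Noise Correlation for Every Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms improve private training by correlating Gaussian noise across $n$ iterations. For a general correlation matrix and a model with $d$ parameters, this costs either $nd$ memory to store past noise or $nd$ time per iteration to replay it from a pseudorandom number generator (PRNG). Efficient methods such as DP-$\lambda$CGD therefore restrict the matrix. We remove the restriction by putting the structure into the generator. If correlation between unlabeled Gaussian graphs is hard to detect, then for any fixed $\alpha>0$, **every** matrix mechanism can generate its noise in time $dn^{\alpha}+\mathrm{poly}(n)$ per iteration with $\mathrm{poly}(n)$ memory. Under subexponential learning parity with noise, the time is $d\,\mathrm{polylog}\,d$ for $n\le d^{c_0/\log\log d}$. The whole training run is computationally indistinguishable from a run with true Gaussian noise. We also prove, unconditionally, that using the PRNG only as a source of ideal random bits can require $\Omega(nd)$ time per iteration. Our algorithms use fast matrix multiplication, and the results are asymptotic.

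## 1 Introduction

Models trained on personal data can leak that data, and differential privacy (Dwork et al., 2006) is the standard way to bound the leakage. DP-SGD (Abadi et al., 2016) achieves it by adding independent Gaussian noise to clipped gradients. Matrix factorization mechanisms (Denisov et al., 2022; Choquette-Choo et al., 2023) reach better accuracy by adding the $t$-th row of $C^{-1}Z$ at iteration $t$. Here $Z$ is an $n\times d$ Gaussian matrix and $C^{-1}$ is a correlation matrix.

A row of $C^{-1}Z$ combines up to $n$ vectors, each as large as the model. In a streaming model, exact multiplication by the square-root factorization already needs $\Omega(n)$ buffers (Andersson & Yehudayoff, 2025). One response is to design matrices that need few buffers (Dvijotham et al., 2024). Kalinin et al. (2026a) removed the buffer entirely: their method DP-$\lambda$CGD regenerates past noise from a PRNG. Regeneration is fast when $C^{-1}$ has few bands, as in their work and in Kalinin et al. (2025; 2026b). For a dense $C^{-1}$, it replays the full history at every step.

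All these methods gain efficiency by restricting $C$. The restriction matters because the right matrix is not known in advance. Kalinin et al. (2026a) find that the best correlation depends on the task and does not minimize the usual error proxies. We therefore ask whether *every* matrix mechanism can be regenerated at nearly the cost of DP-SGD.

For large models, and under established hardness conjectures, the answer is yes. Regeneration already replaces $Z$ by a pseudorandom matrix, so its privacy already holds only against efficient observers. We are free to choose that matrix. We choose one whose key lets us compute any linear combination of its rows without generating the rows.

| Method | Correlation matrix | Time per iteration | Extra memory |
|---|---|---|---|
| Noise buffer | any | $nd$ | $nd$ |
| Replay | any | $nd$ | – |
| Banded regeneration | bandwidth $p$ | $pd$ | – |
| Theorem 2, $d\ge n^2$ | **any** | $dn^{0.372}$ | $n^2$ |
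| Theorem 2, $d\ge n^{a+1}$, $a=a(\alpha)$ | **any** | $dn^{\alpha}$ | $n^{a+1}$ |
| Theorem 3, $n\le d^{c_0/\log\log d}$ | **any** | $d$ | $d^{\alpha}$ |

*Table 1: Cost of generating correlated noise, up to polylogarithmic factors. The constant $\alpha>0$ is arbitrary.*

**Contribution.** We construct pseudorandom Gaussian matrices whose row combinations are computable in time nearly linear in the output length. We give two constructions, under different assumptions (Theorems 2 and 3). With either one, any matrix mechanism runs without a noise buffer and keeps its accuracy and, against efficient observers, its privacy guarantee, including amplification by subsampling (Corollary 4). Finally, we show that ordinary regeneration cannot do this: for some matrices, replay is optimal up to logarithmic factors (Theorem 10).

## 2 Background

**Definition 1 (Differential privacy).** A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
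$$\Pr[\mathcal M(\mathcal D)\in S]\le e^{\epsilon}\Pr[\mathcal M(\mathcal D')\in S]+\delta$$
for every event $S$ and all neighboring datasets $\mathcal D,\mathcal D'$.

A matrix mechanism has an invertible lower triangular matrix $C\in\mathbb R^{n\times n}$, a clipping norm $\zeta$ and a noise multiplier $\sigma$. It releases $x_t+\zeta\sigma(C^{-1}Z)_{t,:}$, where $x_t$ is a sum of clipped gradients. An accountant chooses $\sigma$ so that the releases are DP for adaptively chosen gradients. We treat $C$ and $\sigma$ as given. Throughout, $Z$ is a fresh matrix of independent standard Gaussians of the appropriate size.

**Indistinguishability.** We assume $n\le d$ and let $d\to\infty$. The notation $\widetilde O$ hides powers of $\log d$. An *efficient test* is a family of randomized circuits of size $\mathrm{poly}(d)$, which may read polynomially many digits of each real input. We write $X\approx_\eta Y$ if, for every efficient test, the acceptance probabilities on $X$ and $Y$ differ by at most $\eta$ for all large $d$.

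Our reductions compute with polynomially many digits. The reals they pass to a test have polynomially bounded densities, so the resulting error is exponentially small and we ignore it. The precision of the algorithms themselves is treated in the proofs.

We assume a cryptographically secure PRNG. For any fixed $\alpha>0$, it yields $\mathrm{poly}(d)$ bits that fool efficient tests, with seed length and time per bit at most $d^\alpha$.

**Hardness assumptions.** A GOE matrix is a symmetric $N\times N$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Let $G,W$ be independent GOE matrices and $\Pi$ a uniform permutation matrix. Let $P_\rho$ be the law of
$$\bigl(G,\ \rho\,\Pi G\Pi^\top+\sqrt{1-\rho^2}\,W\bigr).$$

**Assumption 1 (Gaussian graph matching).** For every $\beta>0$, every family of $\mathrm{poly}(N)$-size circuits distinguishes $P_{N^{-\beta}}$ from $P_0$ with advantage at most $1/2$ for all large $N$.

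This is the standard Gaussian model of graph matching (Fan et al., 2023; Wu et al., 2023). Polynomial-time algorithms exist for constant $\rho$ (Ding & Li, 2022), and we know of none for polynomially small $\rho$. For the Erdős–Rényi analogue, Ding et al. (2023) show that polynomials of degree $O(1/\rho)$ fail.

**Assumption 2 (Subexponential learning parity with noise, LPN).** There is $\mu\in(0,1/2)$ such that, for all large $\kappa$, no circuit of size $2^{\kappa^\mu}$ distinguishes $(A,Ax+e)$ from uniform with advantage above $2^{-\kappa^\mu}$. Here $A$ is a uniform matrix over $\mathbb F_2$ with $\kappa$ columns and at most $2^{\kappa^\mu}$ rows, $x$ is uniform, and $e$ has independent $\mathrm{Bernoulli}(\kappa^{-\mu})$ entries.

Assumption 2 also gives a PRNG with seed length and time per bit $\mathrm{polylog}\,d$ (Blum et al., 1993).

Let $\omega_a$ be the exponent of multiplying an $n^a\times n$ matrix by an $n\times n$ matrix over $\mathbb Q$.

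**Theorem 1 (Known bounds for matrix multiplication).**

1. $\omega_1<2.3714$ (Alman et al., 2025).
2. $\omega_a-a-1\to0$ as $a\to\infty$ (Lotti & Romani, 1983).
3. Integer matrices of sizes $D\times D^{0.1}$ and $D^{0.1}\times D$ with $O(\log D)$-bit entries can be multiplied in time $D^2\,\mathrm{polylog}\,D$ (Coppersmith, 1982; see Chan & Williams, 2016).

## 3 Trapdoor Noise Regeneration

**Definition 2 (Regenerator).** A *regenerator with accuracy $\eta$* consists of a random key, a matrix $\widehat Z\in\mathbb R^{n\times d}$ determined by the key, and a deterministic algorithm $\mathrm{Query}$ such that:

- (a) $\|\mathrm{Query}(\mathsf{key},m)-m^\top\widehat Z\|_\infty\le\eta$ for every unit vector $m\in\mathbb R^n$;
- (b) $\widehat Z+\eta_0Z\approx_\eta Z$ for some $0<\eta_0\le\eta$.

Its memory is the size of the key plus the workspace of a query. The output is produced in blocks, which can be added to the gradient in place.

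The term $\eta_0Z$ supplies the low-order digits that any finite-precision sampler lacks. It appears only in the analysis. A regenerator does not depend on $C$.

**Theorem 2 (Main result).** Suppose Assumption 1 holds. Fix an integer $a\ge1$ and constants $\alpha,c>0$, and let $d\le\mathrm{poly}(n)$. There is a regenerator with accuracy $d^{-c}$, memory $\widetilde O(n^{a+1})$ and query time
$$O\bigl((d+n^{a+1})\,n^{\omega_a-a-1+\alpha}\bigr).$$
In particular, for every $\alpha>0$ there is an $a$, depending only on $\alpha$, for which the query time is $O((d+n^{a+1})n^{\alpha})$.

When $d$ is slightly superpolynomial in $n$, a standard cryptographic assumption gives polylogarithmic overhead.

**Theorem 3.** Suppose Assumption 2 holds. For every $\alpha\in(0,1]$ there is $c_0>0$ such that the following holds. For $n\le d^{c_0/\log\log d}$ and every constant $c>0$, there is a regenerator with accuracy $d^{-c}$, memory $\widetilde O(d^\alpha)$ and query time $\widetilde O(d)$.

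In both theorems, the expected time to generate the key is within the bound for a single query.

To train, we query the normalized $t$-th row of $C^{-1}$ at iteration $t$ and stochastically round the noisy gradient to a fine grid. Appendix A gives the procedure as Algorithm 1. Its *ideal run* uses $m^\top Z$ in place of each query, and is therefore the usual matrix mechanism with rounded outputs.

**Corollary 4.** Let $C$ be arbitrary, and let batch selection, gradients and model updates be computable in polynomial time. On every dataset, the sequence of releases of Algorithm 1 is $d^{-c}$-indistinguishable from that of its ideal run. If the matrix mechanism is $(\epsilon,\delta)$-DP, then every efficient test $\mathsf T$ satisfies, for neighboring datasets and large $d$,
$$\Pr[\mathsf T(\mathrm{Alg}(\mathcal D))=1]\le e^\epsilon\Pr[\mathsf T(\mathrm{Alg}(\mathcal D'))=1]+\delta+(1+e^\epsilon)d^{-c}.$$

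This is computational differential privacy (Mironov et al., 2009), with an additive term that can be made smaller than any fixed inverse polynomial. The corollary also covers utility. Every efficiently computable score in $[0,1]$, such as test accuracy, keeps its expectation up to $d^{-c}$.

**Relation to prior works.** Vaikuntanathan & Zamir (2025) and Braverman & Newman (2025) introduced *trapdoored matrices*, which look random but can be applied quickly. Their LPN constructions work in modular arithmetic, whereas noise cancellation needs sums over the reals. Over the reals, Vaikuntanathan & Zamir conjecture that a short Kac walk is pseudorandom; see also Pillai et al. (2026). We use only the proven spectral gap of that walk.

Lemma 6 follows the strategy that Nagda & Raghavendra (2025) developed for planted clique, and Lemma 7 is analogous to their reweighted planted distribution. Nagda & Wein (2026) study related amplification in Gaussian models. Hidden random subgraphs were used for cryptography by Abram et al. (2023). Lemma 9 uses the polynomial method modulo a power of two, as in Chan & Williams (2016). The sensitivity argument in Theorem 10 is in the spirit of Lovett & Viola (2011).

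## 4 Constructing the Generator

A matrix with fast multiplication need not look Gaussian by itself. It suffices that a small multiple of it can replace a small part of the Gaussian noise.

**Definition 3 (Hidden tile).** A *tile* is an efficiently samplable random matrix $F$ with $n$ rows, whose law may depend on a random public parameter $\mathsf p$. It is *$(\rho,\xi)$-hidden* if
$$\bigl(\mathsf p,\ \rho F+\sqrt{1-\rho^2}\,Z\bigr)\approx_\xi(\mathsf p,\ Z).$$

Repeating this replacement removes almost all of the true noise.

**Lemma 5.** Let $F$ be $(\rho,\xi)$-hidden, $s=\sqrt{1-\rho^2}$ and $L\le\mathrm{poly}(d)$. Form $\widehat Z\in\mathbb R^{n\times d}$ by placing side by side blocks
$$\sum_{l=0}^{L-1}\rho s^lF_l$$
and discarding surplus columns, where all tiles are independent given one common $\mathsf p$. Then $\widehat Z+s^LZ\approx_{dL\xi}Z$.

Thus $O(\rho^{-2}\log d)$ layers suffice. It remains to find hidden tiles with large $\rho$ for which $m^\top F$ is cheap.

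### 4.1 Tiles from graph matching

Our first tiles are secretly rotated copies of a few fixed matrices. Multiplying $m$ by many such tiles amounts to multiplying many vectors by the *same* matrix, which fast matrix multiplication does at nearly linear cost per vector.

Two obstacles remain. Assumption 1 only rules out advantage above $1/2$, while Lemma 5 needs a much smaller error. Moreover, many copies of one matrix can in fact be detected, because they share a spectrum. We show that low-order spectral statistics are the only efficient attack, and then cancel them exactly.

Let $N=2n$, fix $\beta,c'>0$, and set
$$\rho=N^{-3\beta},\qquad r=\lceil(c'+2)/\beta\rceil,\qquad T=\lceil2(c'+2)N\ln N\rceil.$$
A *Kac rotation* rotates a uniform pair of coordinates by a uniform angle. Let $U=O\Pi$, where $\Pi$ is a uniform permutation matrix and $O$ is a product of $T$ independent Kac rotations. Then $U$ can be applied to a vector in time $\widetilde O(n)$.

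Consider the products $\prod_i\operatorname{tr}(G^{k_i})$ with $k_i\ge1$ and total degree at most $r$. Orthonormalize them under the GOE law, in order of degree, to obtain $\phi_0=1,\phi_1,\dots,\phi_J$. For large $N$, the number $J$ depends only on $r$. Define
$$\Lambda(G,Y)=\sum_{j=0}^J\rho^{\deg\phi_j}\phi_j(G)\phi_j(Y).$$

**Lemma 6.** Suppose Assumption 1 holds, and let $f$ be the acceptance probability of a $\mathrm{poly}(N)$-size test. For independent $G,W,U$ and all large $N$,
$$\Bigl|\mathbb E f\bigl(G,\rho UGU^\top+\sqrt{1-\rho^2}\,W\bigr)-\mathbb E\bigl[\Lambda(G,W)f(G,W)\bigr]\Bigr|\le N^{-c'}.$$

The public parameter is a *library* of $K$ independent GOE matrices $G_1,\dots,G_K$. Write $\phi=(\phi_0,\dots,\phi_J)^\top$ and $S=\frac1K\sum_i\phi(G_i)\phi(G_i)^\top$. Redraw the library until
$$\|S-I\|_F\le K^{-2/5}\quad\text{and}\quad\max_i\|\phi(G_i)\|_2\le K^{1/3}.\tag{1}$$
With $e_0=(1,0,\dots,0)^\top$, set $p_i=\frac1K\phi(G_i)^\top S^{-1}e_0$. A *matching tile* is the upper right $n\times n$ block of $UG_iU^\top$, where $i$ is drawn with probability $p_i$ and $U$ is fresh.

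**Lemma 7.** For a sufficiently large constant $K=K(r)$, condition (1) holds with probability at least $1/2$, and it implies that $p$ is a probability vector. Under Assumption 1, and for $d\le\mathrm{poly}(n)$, the matching tile is $(\rho,2KN^{-c'})$-hidden.

### 4.2 Tiles from parities

The entries of our second tile are functions of a few parities. Modulo a small power of two, a matrix of parity signs has low rank. A sum over only $n$ rows is small enough to be recovered from its residue.

Set
$$u=\lceil\log_2^2d\rceil,\qquad\kappa=\lceil u^{1/\mu}\rceil,\qquad\rho=\frac1{100u},\qquad D=\lceil d^{\alpha/2}\rceil,$$
$$h=\lceil\log_2(nu^2)\rceil,\qquad\ell=h+\lceil\log_2(n+1)\rceil.$$
We have $\log\kappa=O(\log\log d)$ and $\ell=2\log_2n+O(\log\log d)$. So for a small enough $c_0=c_0(\alpha,\mu)$, the hypothesis of Theorem 3 gives
$$\kappa^\ell\le D^{0.1}.\tag{2}$$

Let $\nu$ be the Gauss–Hermite distribution with $u$ atoms. It is supported on $[-2\sqrt u,2\sqrt u]$ and shares its first $2u-1$ moments with $\mathcal N(0,1)$. Round every weight except the largest down to a multiple of $2^{-h}$, and give the remainder to the largest. The result $\nu_0$ is the law of $\psi(b)$ for uniform $b\in\{0,1\}^h$ and an explicit step function $\psi$.

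Put $p_*=u^22^{-h}\le1/n$. The largest weight is at least $1/u$ and gains at most $u2^{-h}$, so $\nu_0\le(1+p_*)\nu$. Hence
$$\nu=(1-p_*)\nu_0+p_*\nu_1$$
for a probability distribution $\nu_1$.

Draw uniform $A_{si}\in\mathbb F_2^{h\times\kappa}$ and $x_j\in\mathbb F_2^\kappa$ for $s\in[n]$ and $i,j\in[D]$. The *parity tile* is the $n\times D^2$ matrix
$$F_{s,(i,j)}=\psi(A_{si}x_j),$$
except that each entry is independently replaced, with probability $p_*$, by a sample from $\nu_1$.

**Lemma 8.** Under Assumption 2, the parity tile is $(\rho,2^{-\Omega(u)})$-hidden.

**Lemma 9.** If (2) holds, a description of the parity tile can be sampled, and $m^\top F$ computed to any fixed inverse polynomial accuracy, in time $\widetilde O(D^2)$, except with probability $2^{-\Omega(u)}$ over the tile.

## 5 Is an ordinary PRNG enough?

Existing regeneration schemes are analyzed by replacing the PRNG output with truly random bits, after which the noise has the law of $C^{-1}Z$. For general $C$, every scheme with such an analysis is essentially as slow as replay. The bound allows nonlinear sampling, mixing of coordinates and adaptive access to the PRNG.

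**Theorem 10.** There is $c_1>0$ such that, for all large $n$ and all $d$, some invertible lower triangular $C$ with $\|C^{-1}\|_{2\to2}=1$ has the following property. Let $R$ be a uniformly random bit string. Let each row of $W(R)\in\mathbb R^{n\times d}$ be computed by an arbitrary procedure that adaptively reads at most $q$ bits of $R$. If some coupling satisfies
$$\mathbb E\|W-C^{-1}Z\|_F^2\le(nd)^{-4},$$
then $q\ge c_1nd$.

Our constructions avoid this bound because, even when their bits are truly random, their output is only computationally close to Gaussian.

## Discussion

Under either assumption, the cost of noise correlation for large models does not depend on the structure of the correlation matrix. The matrix can be chosen for accuracy and privacy alone, and then run without a noise buffer at nearly the asymptotic cost of independent noise.

The upper bounds are conditional. They also need $d$ to be much larger than $n$, and the exponent $a$ in Theorem 2 grows as $\alpha$ decreases. Fast matrix multiplication and layering carry large constants, so we claim no speedup at present model sizes and report no experiments. The matrix in Theorem 10 is ill-conditioned and does not come from a training workload, and structured matrices may admit cheaper ordinary regeneration. Two questions remain open: whether LPN gives nearly linear time for $d=\mathrm{poly}(n)$, and whether some hidden tile is fast in practice.

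## A Algorithm

**Algorithm 1: Training with trapdoor noise regeneration**

*Input:* matrix $C$, clipping norm $\zeta$, noise multiplier $\sigma$, constant $c>0$.

1. Draw a key for a regenerator with accuracy $\eta=d^{-2c-3}$.
2. For $t=1,\dots,n$:
   - Select a batch and compute the sum $x_t$ of its clipped gradients.
   - Set $r_t=\zeta\sigma\|C^{-1}_{t,:}\|_2$, $\ m_t^\top=C^{-1}_{t,:}/\|C^{-1}_{t,:}\|_2$ and $\Delta_t=r_td^{-c}$.
   - Compute $y_t=x_t+r_t\,\mathrm{Query}(\mathsf{key},m_t)$ in place.
   - Release $\hat x_t=\Delta_t\lfloor y_t/\Delta_t+o_t\rfloor$, where $o_t$ is uniform on $[0,1)^d$.
   - Update the model using $\hat x_t$.

## B Proofs

We use the following standard facts.

- **Gaussian noise.** Replacing a Gaussian vector $X$ by $\theta X+\sqrt{1-\theta^2}X^*$, for an independent copy $X^*$, and averaging over $X^*$ multiplies the Hermite component of degree $j$ by $\theta^j$.
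- **Hypercontractivity.** A polynomial $g$ of degree at most $r$ in Gaussian variables satisfies $\|g\|_4\le3^{r/2}\|g\|_2$.
- **Anti-concentration** (Carbery & Wright, 2001). If such a $g$ is nonzero, then $\Pr[|g|\le t\|g\|_2]=O(rt^{1/r})$.
- **Kac's walk** (Maslen, 2003). Averaging over one Kac rotation contracts mean-zero functions in $L^2(SO(N))$ by a factor of at most $1-1/(2N)$.

### Proof of Lemma 5

For one block, let $H_j=\sum_{l<j}\rho s^lF_l+s^jZ$, so that $H_0=Z$. Replacing $Z$ by $\rho F_j+sZ$ turns $H_j$ into $H_{j+1}$. Given $\mathsf p$, a test can sample all other tiles and blocks itself, so each replacement changes its acceptance probability by at most $\xi$. There are $L$ replacements in each of at most $d$ blocks. ∎

### Proof of Lemma 6

Let $P'_\rho$ be the law of the aligned pair $(G,\rho G+\sqrt{1-\rho^2}W)$, and let
$$f_1(G,Y)=\mathbb E_Uf(G,UYU^\top).$$
The GOE law is invariant under orthogonal conjugation, so the first expectation in the lemma equals $\mathbb E_{P'_\rho}f_1$. Since $U=O\Pi$, the function $f_1$ is unchanged when $Y$ is conjugated by a permutation.

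**Removing the spectral part.** Define $\bar f$ like $f_1$, but with $U$ Haar distributed on $SO(N)$. It depends on $Y$ only through its spectrum. Apply the spectral gap to $V\mapsto f(G,VYV^\top)$ and average over independent $G,Y$. Averaging over $\Pi$ is a contraction that fixes $\bar f$, so
$$\|f_1-\bar f\|_{L^2(P_0)}\le e^{-T/(2N)}\le N^{-c'-2}.\tag{3}$$

Conjugation-invariant polynomials are polynomials in the traces of powers, and Hermite projections commute with conjugation. Therefore each $\phi_j$ has a single Hermite degree, and $\phi_0,\dots,\phi_J$ span the invariant polynomials of degree at most $r$.

Let $a_j$ be the projection of $G\mapsto\mathbb E_W[f(G,W)\phi_j(W)]$ onto polynomials of degree at most $r$. Then $\|a_j\|_2\le1$. Set
$$g(G,Y)=\sum_{j=0}^Ja_j(G)\phi_j(Y).$$
This is the orthogonal projection of $\bar f$ in $L^2(P_0)$ onto polynomials of degree at most $r$ in each argument. Hence $\bar f-g$ has norm at most $1$, and all its Hermite components have total degree above $r$. Moreover,
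$$\mathbb E_{P'_\rho}g=\sum_j\rho^{\deg\phi_j}\,\mathbb E[a_j(G)\phi_j(G)]=\mathbb E[\Lambda(G,W)f(G,W)].$$
Put $f_2=f_1-g$. We must show $|\mathbb E_{P'_\rho}f_2|\le N^{-c'}$. Suppose this fails for infinitely many $N$, and consider such $N$. By Cauchy–Schwarz and hypercontractivity,
$$\|f_2\|_{L^2(P'_\rho)}\le1+(J+1)3^r=O(1).\tag{4}$$

Let $\theta=N^{-\beta}$. For a pair $X=(G,Y)$, let $X'=\theta X+\sqrt{1-\theta^2}X^*$ with $X^*\sim P_0$, and define
$$v(X)=\mathbb E[f_2(X')\mid X].$$
We show that $|v|$ distinguishes $P_\theta$ from $P_0$.

**Under $P_0$.** By (3) and the degree of $\bar f-g$,
$$\|v\|_{L^2(P_0)}\le N^{-c'-2}+\theta^r\le2N^{-c'-2}.$$
Thus $|v|\le N^{-c'-1}/10$ with probability $1-o(1)$.

**Under $P_\theta$.** The function $v$ is unchanged when $Y$ is conjugated by a permutation, so we may take $X\sim P'_\theta$. Then $X'=(G',Y')\sim P'_{\theta^3}=P'_\rho$.

Describe $X$ by the standardized entries of $G+Y$ and $G-Y$ on and above the diagonal, and describe $X'$ in the same way. Corresponding coordinates of $X$ and $X'$ form independent Gaussian pairs, with correlations
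$$\theta\sqrt{\frac{1\pm\theta}{1\pm\theta^3}}\le2\theta.$$
Conditional expectation therefore maps each product Hermite polynomial of degree $j$ in the coordinates of $X'$ to the same polynomial in those of $X$, times a factor in $[0,(2\theta)^j]$.

Split $v=v_0+v_1$ into degrees at most $r$ and above $r$ in these coordinates. By (4),
$$\|v_1\|_2=O((2\theta)^r)=O(N^{-c'-2}),\qquad\|v_0\|_2\ge|\mathbb Ev_0|=|\mathbb E_{P'_\rho}f_2|>N^{-c'}.$$
Anti-concentration gives $\Pr[|v_0|\le N^{-c'-1}]=O(rN^{-1/r})$. Together with Markov's inequality for $v_1^2$, this shows that $|v|\ge N^{-c'-1}/2$ with probability $1-o(1)$.

**Computing $v$.** We estimate $\mathbb E[f_1(X')\mid X]$ by running the given test $N^{2c'+3}$ times, with fresh $X^*$ and $U$. The error is $o(N^{-c'-1})$ with probability $1-o(1)$. The remaining term $\mathbb E[g(X')\mid X]$ is a polynomial of constant degree, whose $\mathrm{poly}(N)$ coefficients can be built into a circuit.

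Comparing the estimate of $|v|$ with $0.3N^{-c'-1}$ thus distinguishes $P_\theta$ from $P_0$ with advantage $1-o(1)$, for infinitely many $N$. This contradicts Assumption 1. ∎

### Proof of Lemma 7

Orthonormality gives $\mathbb ES=I$. Hypercontractivity gives $\mathbb E\|\phi(G)\|_2^4\le B:=(J+1)^29^r$, so $\mathbb E\|S-I\|_F^2\le B/K$. By Markov's inequality, (1) fails with probability at most $BK^{-1/5}+BK^{-1/3}$. This is at most $1/2$ for large $K$.

Suppose (1) holds. Since $\phi_0=1$, for large $K$ we have
$$|Kp_i-1|=|\phi(G_i)^\top(S^{-1}-I)e_0|\le2K^{1/3-2/5}\le1.$$
Also $\sum_ip_i\phi(G_i)=SS^{-1}e_0=e_0$. So $p$ is a probability vector, and
$$\sum_ip_i\Lambda(G_i,Y)=1\quad\text{for every }Y.\tag{5}$$

Let $f(\mathsf p,Y)$ be the acceptance probability of an efficient test. Draw the library without conditioning, let $E$ be the event (1), and set $p_i=0$ outside $E$. Write $Y_i=\rho UG_iU^\top+\sqrt{1-\rho^2}W$.

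For each $i$, consider the test that receives $(G_i,Y)$, samples the other library matrices, and accepts with probability $p_if(\mathsf p,Y)$. Apply Lemma 6 to these $K$ tests, sum over $i$, and use (5):
$$\Bigl|\sum_i\mathbb E[p_if(\mathsf p,Y_i)]-\mathbb E[\mathbf 1_Ef(\mathsf p,W)]\Bigr|\le KN^{-c'}.$$
Dividing by $\Pr[E]\ge1/2$ gives $(\mathsf p,Y_i)\approx_{2KN^{-c'}}(\mathsf p,W)$ for the conditioned library and $i\sim p$. The upper right block of $W$ has independent standard Gaussian entries, so taking that block proves the claim. ∎

### Proof of Lemma 8

The plan is to turn a noisy copy of $b\in\{0,1\}^h$ into a sample from $\mathcal N(\rho\psi(b),1-\rho^2)$, up to a negligible error.

Let $f_b$ be the density of this Gaussian conditioned on $[-\sqrt u,\sqrt u]$, and let $f_*$ be the corresponding density with mean zero. Conditioning costs $2^{-\Omega(u)}$ in total variation. On the interval we have $|\rho\psi(b)y|\le0.02$ and $\rho^2\psi(b)^2\le0.0004$. It follows that
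$$|f_b(y)-f_*(y)|\le0.1f_*(y).$$

Let $M$ be the transition matrix on $\{0,1\}^h$ that flips each bit with probability $\tau=\kappa^{-\mu}\le1/u$. Its inverse is the $h$-th tensor power of
$$\frac1{1-2\tau}\begin{pmatrix}1-\tau&-\tau\\-\tau&1-\tau\end{pmatrix}.$$
The rows and columns of $M^{-1}$ sum to $1$. Its absolute row sums are $(1-2\tau)^{-h}\le2$, because $h=o(u)$. Therefore
$$g_{b'}=\sum_bM^{-1}_{b',b}f_b$$
integrates to $1$ and lies between $0.8f_*$ and $1.2f_*$. It is a density, and rejection sampling draws from it in time $\mathrm{poly}(d)$. By construction,
$$\sum_{b'}M_{b,b'}g_{b'}=f_b,\qquad2^{-h}\sum_{b'}g_{b'}=2^{-h}\sum_bf_b.\tag{6}$$

Apply Assumption 2 to the secrets $x_1,\dots,x_D$ in turn. It shows that the noisy blocks $b'_{sij}=A_{si}x_j+e_{sij}$ are jointly $D2^{-u}$-indistinguishable from uniform.

Process the blocks independently. With probability $1-p_*$, output a sample from $g_{b'_{sij}}$. Otherwise, output $\rho w+\sqrt{1-\rho^2}z$ with $w\sim\nu_1$ and $z\sim\mathcal N(0,1)$. By (6), up to total variation $2^{-\Omega(u)}$:

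- LPN blocks produce $\rho F+\sqrt{1-\rho^2}Z$;
- uniform blocks produce independent entries $\rho w+\sqrt{1-\rho^2}z$ with $w\sim\nu$.

It remains to compare the last law with $\mathcal N(0,1)$. Let $H_j$ be the orthonormal Hermite polynomials. Moment matching gives $\mathbb EH_j(w)=0$ for $1\le j<2u$. Cramér's inequality gives $|H_j(w)|\le1.09e^{w^2/4}\le1.09e^u$. So the $\chi^2$-divergence from $\mathcal N(0,1)$ is
$$\sum_{j\ge2u}\rho^{2j}\bigl(\mathbb EH_j(w)\bigr)^2\le2e^{2u}\rho^{4u}\le2^{-u}.$$
Each entry is thus within $2^{-u/2}$ of Gaussian in total variation. Summing over the $nD^2\le\mathrm{poly}(d)$ entries completes the proof. ∎

### Proof of Lemma 9

By (2), $n2^h<2^\ell\le D^{0.1}$. Hence all $A_{si}$ and $x_j$ occupy $\widetilde O(D^2)$ bits.

The expected number of replaced entries is at most $D^2$. Except with probability $2^{-\Omega(D^2)}$, there are at most $10D^2$. We generate their positions by sampling geometric gaps, and correct the output for each one in time $\widetilde O(1)$. It remains to handle the tile before replacements.

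After rounding to $O(\log d)$ binary digits, $m$ is a linear combination of $O(\log d)$ indicator vectors. The function $\psi$ is a linear combination of $u$ indicator functions. It therefore suffices to compute, for given $I\subseteq[n]$ and $B\subseteq\{0,1\}^h$, all counts
$$k_{ij}=\#\{s\in I:A_{si}x_j\in B\}.$$
Define the integers $\widehat B(w)=\sum_{b\in B}(-1)^{\langle w,b\rangle}$. Fourier inversion gives
$$2^hk_{ij}=\sum_{s\in I}\sum_{w\in\{0,1\}^h}\widehat B(w)(-1)^{\langle A_{si}^\top w,\,x_j\rangle}.$$
For $y,x\in\{0,1\}^\kappa$ and $Q\subseteq[\kappa]$, write $x^Q=\prod_{t\in Q}x_t$. Then
$$(-1)^{\langle y,x\rangle}=\prod_{t=1}^\kappa(1-2y_tx_t)\equiv\sum_{|Q|<\ell}(-2)^{|Q|}y^Qx^Q\pmod{2^\ell}.$$
Consequently $2^hk_{ij}\equiv(\Phi\Psi)_{ij}\pmod{2^\ell}$, where
$$\Phi_{i,Q}=(-2)^{|Q|}\sum_{s\in I}\sum_w\widehat B(w)(A_{si}^\top w)^Q,\qquad\Psi_{Q,j}=x_j^Q,$$
and $A_{si}^\top w$ is computed over $\mathbb F_2$ and read as a $0/1$ vector.

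The inner dimension is at most $\kappa^\ell\le D^{0.1}$. The two matrices have $O(\log D)$-bit entries and take time $\widetilde O(D^{1.1}n2^h)=\widetilde O(D^{1.2})$ to build. By Theorem 1, their product takes time $\widetilde O(D^2)$. Since $0\le2^hk_{ij}<2^\ell$, the residue determines $k_{ij}$ exactly. ∎

### Proof of Theorems 2 and 3

Let $\eta=d^{-c}$. For Theorem 2, use matching tiles with $\beta=\alpha/12$. For Theorem 3, use parity tiles. Let $L$ be the least integer with $\eta_0:=(1-\rho^2)^{L/2}\le\eta$. Then $\eta_0\ge\eta/2$ and $L=O(\rho^{-2}\log d)$.

By Lemma 7 with a large constant $c'$, or by Lemma 8, the tiles are $(\rho,\eta/(4dL))$-hidden. Lemma 5 then gives
$$\widehat Z+\eta_0Z\approx_{\eta/4}Z.$$

**Precision.** Represent library entries, atoms and angles with $O(\log d)$ digits, and make each elementary random choice with $O(\log d)$ bits. Cap library entries at magnitude $d$, and the number of replaced entries per parity tile at $10D^2$.

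This precision also suffices for the library weights. The Gram matrix of the trace products is a positive definite integer matrix of constant size, with $\mathrm{poly}(N)$ entries given by Wick's formula. Hence the coefficients of the $\phi_j$ are polynomially bounded. By anti-concentration, rounding changes the outcome of (1) with probability below any desired inverse polynomial.

With enough digits, the discretized construction can thus be coupled with the exact one so that, with probability $1-\eta/4$, their matrices differ by at most $\eta^2/8$ in Frobenius norm. After adding $\eta_0Z$, this difference costs at most $\eta^2/(8\eta_0)\le\eta/4$ in total variation.

**The key.** Take the random bits of all tiles from the PRNG, which has a negligible effect on efficient tests. This proves property (b).

The key consists of the PRNG seed and, for matching tiles, the library with its weights. Each query restarts the PRNG and reads the tile descriptions in a fixed order. It applies rotations and layer weights in fixed-point arithmetic, and computes matrix products exactly on rounded inputs. Rounding errors grow by at most a polynomial factor, so $O(\log d)$ digits give property (a).

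**Cost in Theorem 2.** We process $n^a$ blocks together, one layer at a time. For a tile with parameters $(i,U)$, the vector $m^\top F$ consists of the last $n$ entries of
$$\bigl((m^\top,0)\,U\bigr)\,G_i\,U^\top.$$
For each $i\le K$, stack the vectors $(m^\top,0)U$ of the tiles that use $G_i$, multiply the stack by $G_i$, and apply to each resulting row its own $U^\top$.

The rotations cost $\widetilde O(n^{a+1})$. The $K=O(1)$ matrix products cost $\widetilde O(n^{\omega_a+\alpha/4})$, using a fixed rational bilinear algorithm recursively. Its depth is $O(\log n)$, so after clearing denominators all numbers have $O(\log d)$ bits. Depth-first evaluation uses memory $\widetilde O(n^{a+1})$.

A layer consumes $\widetilde O(n^{a+1})$ pseudorandom bits. Since $d\le\mathrm{poly}(n)$, we may take the cost per bit to be at most $n^{\alpha/4}$. There are $\widetilde O(n^{\alpha/2})$ layers and $\lceil d/n^{a+1}\rceil$ groups of blocks. As $\omega_a\ge a+1$, the query time is
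$$O\bigl(\lceil d/n^{a+1}\rceil\,n^{\omega_a+\alpha}\bigr),$$
as claimed. The last statement of the theorem follows from part 2 of Theorem 1.

Key generation needs at most two attempts in expectation. Each attempt computes traces using a constant number of $N\times N$ matrix products, which is within the query bound.

**Cost in Theorem 3.** There are $\lceil d/D^2\rceil$ blocks, each with $L=\mathrm{polylog}\,d$ layers. By Lemma 9, and using the PRNG given by Assumption 2, each tile costs $\widetilde O(D^2)$. Processing one block at a time gives time $\widetilde O(d)$ and memory $\widetilde O(d^\alpha)$. The key is just the seed. ∎

### Proof of Corollary 4

Compare Algorithm 1 with an intermediate run that uses $m_t^\top(\widehat Z+\eta_0Z)$ in place of each query. Give both runs the same key, training randomness and rounding offsets. Until their releases first differ, they have the same gradients.

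At iteration $t$ and coordinate $j$, their unrounded values then differ by at most $r_t\eta(1+|m_t^\top Z_{:,j}|)$. The offset is fresh and uniform, so the rounded values differ with conditional probability at most $d^c\eta(1+|m_t^\top Z_{:,j}|)$. Taking expectations and summing, the two runs differ with probability at most $2nd^{c+1}\eta$.

The intermediate run is an efficient randomized function of $\widehat Z+\eta_0Z$. By property (b), it is $\eta$-indistinguishable from the ideal run. The total error is at most $3d^{c+2}\eta\le d^{-c}$.

The ideal run is $(\epsilon,\delta)$-DP, because rounding is post-processing and the guarantee of the matrix mechanism allows adaptive gradients. Applying indistinguishability to both neighboring datasets gives the stated inequality. ∎

### Proof of Theorem 10

**The matrix.** For some constant $\gamma>0$ and all large $n$, there is a subspace $V\subseteq\mathbb R^n$ of dimension at least $n/2$ such that
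$$\operatorname{dist}(x,V)\ge\gamma\|x\|_2\quad\text{whenever }x\text{ has at most }\gamma n\text{ nonzero entries}.\tag{7}$$
Indeed, take the kernel of a normalized $\lfloor n/2\rfloor\times n$ Gaussian matrix. With high probability, that matrix has bounded operator norm and shrinks no $\gamma n$-sparse vector by more than a factor of two (Baraniuk et al., 2008).

Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Let $C^{-1}$ be the Cholesky factor of $P+(nd)^{-5}Q$, and write $W^*=C^{-1}Z$. Then $\mathbb E\|QW^*\|_F^2\le(nd)^{-4}$ and $\mathbb E\|W^*\|_F^2\le nd$. The assumed coupling gives
$$\mathbb E\|QW\|_F^2\le4(nd)^{-4},\qquad\mathbb E\|W\|_F^2\le4nd.\tag{8}$$
We may assume $q\le nd$.

**A few iterations determine all the noise.** Choose $k=\lceil4\gamma^{-1}\ln(nd)\rceil$ rows uniformly and independently. Let $\mathcal T$ record their indices and the bits their procedures read. Given $\mathcal T$, the unread bits remain independent and uniform. Let $R^i$ be $R$ with bit $i$ flipped. The Poincaré inequality on the Boolean cube gives
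$$\mathbb E\|W-\mathbb E[W\mid\mathcal T]\|_F^2\le\frac14\sum_i\mathbb E\Bigl[\mathbf 1\{i\text{ unread}\}\,\|W(R)-W(R^i)\|_F^2\Bigr].\tag{9}$$

Let $I_i(R)$ be the set of all rows whose procedures read bit $i$. Whether a procedure reaches that bit does not depend on its value, so $I_i(R^i)=I_i(R)$. Flipping bit $i$ changes only the rows in $I_i$. For each $R$, at most $nq$ of the sets $I_i$ are nonempty.

If $0<|I_i|\le\gamma n$, then (7), applied to each column, gives
$$\|W(R)-W(R^i)\|_F^2\le2\gamma^{-2}\bigl(\|QW(R)\|_F^2+\|QW(R^i)\|_F^2\bigr).$$
By the symmetry between $R$ and $R^i$, these terms contribute at most $\gamma^{-2}nq\,\mathbb E\|QW\|_F^2$ to (9).

If $|I_i|>\gamma n$, then given $R$, bit $i$ is unread with probability at most $(1-\gamma)^k\le(nd)^{-4}$. By the same symmetry, these terms contribute at most $(nd)^{-4}nq\,\mathbb E\|W\|_F^2$.

Using (8) and $nq\le(nd)^2$, the right side of (9) is at most $4\gamma^{-2}(nd)^{-2}+4(nd)^{-1}$. Hence, for large $n$,
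$$\mathbb E\|W^*-\mathbb E[W\mid\mathcal T]\|_F^2\le1.$$

**Counting bits.** In an orthonormal basis of $V$, the matrix $PW^*$ consists of $v\ge nd/2$ independent standard Gaussians. By the Gaussian rate–distortion bound, estimating them with total mean squared error at most $1$ requires mutual information at least $\frac v2\log_2v$. The chosen row indices are independent of $W^*$, and given those indices, $\mathcal T$ is determined by at most $kq$ bits. Therefore
$$kq\ge\frac{nd}4\log_2\frac{nd}2.$$
Since $k=O(\log(nd))$, we obtain $q\ge c_1nd$. ∎
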